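# The RLT Relaxation over Two Simplices Has Subquadratic but Superlinear Size for Log-Concave Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** *Over a single simplex, the Reformulation-Linearization Technique (RLT) relaxation of a convex quadratic maximization problem can be written with $\mathcal O(n)$ variables. Over two simplices, an $n\times n$ block of variables remains. We ask whether some other formulation removes this block without changing the relaxation. If the coefficients of the bilinear terms are drawn independently from a fixed log-concave density, we show that with high probability (i) $\mathcal O(n^{5/3}\log^4 n)$ variables and linear inequalities suffice, and (ii) every exact formulation needs $n^{3/2}/\log^{\mathcal O(1)}n$ constraints, even if it may use arbitrary three-dimensional pointed convex cones. If the coefficients are instead drawn independently from a fixed finite distribution, then $n\log^{\mathcal O(1)}n$ inequalities suffice. Equivalently, these bounds describe the size of formulations for the optimal transport cost as a function of its marginals. They count variables and constraints, not nonzero coefficients.*

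**Keywords** Reformulation-Linearization Technique · Extended Formulations · Optimal Transport

## 1 Introduction

We consider problems of the form

$$\sup_{\mathbf x,\mathbf y\in\Delta_n}\ f(\mathbf x,\mathbf y)+g(\mathbf x,\mathbf y),\qquad f(\mathbf x,\mathbf y)=\mathbf x^\top\mathbf P\mathbf x+\mathbf y^\top\mathbf P'\mathbf y-\mathbf x^\top\mathbf C\mathbf y, \tag{1}$$

where $\Delta_n\subset\mathbb R^n$ is the probability simplex, $f$ is convex and $g$ is concave. Every $\mathbf C\in\mathbb R^{n\times n}$ occurs in such a problem, as $\mathbf P$ and $\mathbf P'$ can be large multiples of the identity. RLT [15] replaces $\mathbf x\mathbf x^\top$, $\mathbf y\mathbf y^\top$ and $\mathbf x\mathbf y^\top$ with matrices $\mathbf X$, $\mathbf Y$ and $\mathbf Z$, which it constrains by the pairwise products of the original constraints.

Selvi, den Hertog and Wiesemann [14] show that over one simplex, the matrix variable can be fixed to $\operatorname{diag}(\mathbf x)$ whenever $f$ has a monotone lifting, as convex quadratic functions do. This reduces the number of variables from $\mathcal O(n^2)$ to $\mathcal O(n)$. Over two simplices, their Theorem 2 fixes $\mathbf X=\operatorname{diag}(\mathbf x)$ and $\mathbf Y=\operatorname{diag}(\mathbf y)$, but they note that the argument does not reach $\mathbf Z$. The relaxation of (1) becomes

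$$\sup_{\mathbf x,\mathbf y\in\Delta_n}\ \sum_i P_{ii}x_i+\sum_j P'_{jj}y_j-W_{\mathbf C}(\mathbf x,\mathbf y)+g(\mathbf x,\mathbf y),$$

where

$$W_{\mathbf C}(\mathbf x,\mathbf y)=\min\{\langle\mathbf C,\mathbf Z\rangle:\ \mathbf Z\mathbf 1=\mathbf x,\ \mathbf Z^\top\mathbf 1=\mathbf y,\ \mathbf Z\ge\mathbf 0\} \tag{2}$$

is the optimal transport cost between $\mathbf x$ and $\mathbf y$.

In this paper, we ask how many of the $n^2$ variables and sign constraints in (2) are really needed. We allow any formulation that depends on $\mathbf C$ but not on $g$. To give the same bound for all affine $g$, such a formulation has to describe the epigraph

$$\mathcal E_{\mathbf C}=\{(\mathbf x,\mathbf y,z)\in\Delta_n\times\Delta_n\times\mathbb R:\ z\ge W_{\mathbf C}(\mathbf x,\mathbf y)\}.$$

We therefore study $\operatorname{xc}(\mathbf C)$, the least number of inequalities in a polyhedron that has $\mathcal E_{\mathbf C}$ as an affine image. Equations are not counted. Since $\mathcal E_{\mathbf C}$ has dimension $2n-1$ and contains no line, $2n-1\le\operatorname{xc}(\mathbf C)\le n^2+1$.

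We find that for typical costs, neither bound has the right order. If the entries of $\mathbf C$ are independent with a fixed log-concave density, such as a Gaussian or uniform one, then with high probability

$$\Omega\big(n^{3/2}/\log^{82}n\big)\ \le\ \operatorname{xc}(\mathbf C)\ \le\ \mathcal O\big(n^{5/3}\log^4n\big).$$

The upper bound comes from aggregating the RLT constraints $\mathbf Z\ge\mathbf 0$, and it rests on a deterministic condition on $\mathbf C$. The same construction gives $\operatorname{xc}(\mathbf C)=\mathcal O(n\log^{11}n)$ for independent entries from a fixed finite distribution. For such costs, the reduction of [14] thus extends to two simplices up to logarithmic factors. The lower bound shows that it does not extend for log-concave densities, even with second-order, exponential or power cones.

We do not determine the exact exponent between $3/2$ and $5/3$, and we have not optimized the logarithms. The smaller formulations can have dense data, and we make no claim about solution times.

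Subquadratic formulations of optimal transport are known for structured costs on regular grids [2, 9]. For unstructured costs, the closest work is that of Aprile et al. [1], whose setting corresponds to 0/1 costs. They show that the stable set polytope of a bipartite graph on $n$ vertices has an extended formulation of size $\mathcal O(n^2/\log n)$, and that projective planes require size $\Omega(n\log n)$. For almost all balanced bipartite graphs, we improve their upper bound to $\mathcal O(n\log^{11}n)$. Kwan, Sauermann and Zhao [8] show that random polytopes of fixed dimension have extension complexity of the order of the square root of their number of vertices. The matching lower bound there counts parameters, as in [6]; for our problem, this gives only $\Omega(n)$.

Our proofs use the factorization viewpoint of Yannakakis [16], two-level hashing [7, 11] and the rectangle covering bound [5]. The functions $\theta_a$ in Lemma 1 are related to the centered rectangles of [1], and zero patterns have been used to bound conic formulations in [4, 13].

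Section 2 constructs the smaller formulations, and Section 3 proves the lower bound. Appendix A applies the construction to standard quadratic optimization and to stable set polytopes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones and $\mathbb 1[\cdot]$ for indicators. We regard the rows and columns of $\mathbf C$ as the vertices of a bipartite graph, with $N(w)$ the neighborhood of $w$ in the edge set under discussion. The *slack* of the *potentials* $(\mathbf u,\mathbf v)$ is the matrix with entries $s_{ij}=C_{ij}-u_i-v_j$. Potentials are *feasible* if their slack is non-negative, and a pair $(i,j)$ is *tight* if $s_{ij}=0$. Throughout, $n$ is sufficiently large, and 'with high probability' means with probability tending to one as $n\to\infty$.

## 2 Aggregated RLT Constraints

We first identify when the constraints $\mathbf Z\ge\mathbf 0$ can be replaced with non-negative combinations of them.

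**Definition 1** The matrices $\mathbf H_1,\dots,\mathbf H_r\in\mathbb R^{n\times n}_+$ form an *aggregation* of size $r$ for $\mathbf C$ if their conic hull contains the slack of all feasible potentials.

**Proposition 1** *If $\mathbf H_1,\dots,\mathbf H_r$ form an aggregation for $\mathbf C$, then for all $\mathbf x,\mathbf y\in\Delta_n$,*

$$W_{\mathbf C}(\mathbf x,\mathbf y)=\min\{\langle\mathbf C,\mathbf Z\rangle:\ \mathbf Z\mathbf 1=\mathbf x,\ \mathbf Z^\top\mathbf 1=\mathbf y,\ \langle\mathbf H_k,\mathbf Z\rangle\ge0\ \ \forall k\in[r]\}. \tag{3}$$

*In particular, $\mathcal E_{\mathbf C}$ has a linear formulation with $\mathcal O(r+n)$ variables and inequalities.*

*Proof* Problem (3) relaxes (2) because $\mathbf H_k\ge\mathbf 0$. Conversely, let $\mathbf Z$ be feasible in (3), and let $(\mathbf u,\mathbf v)$ be feasible potentials with slack $\mathbf S$. Then

$$\langle\mathbf C,\mathbf Z\rangle-\mathbf u^\top\mathbf x-\mathbf v^\top\mathbf y=\langle\mathbf S,\mathbf Z\rangle\ge0.$$

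By linear programming duality, $W_{\mathbf C}(\mathbf x,\mathbf y)$ is the maximum of $\mathbf u^\top\mathbf x+\mathbf v^\top\mathbf y$ over the feasible potentials [12], which proves (3). Finally, $\mathbf Z$ enters (3) only through $r+2n+1$ linear forms, so it can be restricted to a subspace of at most that dimension. $\square$

We will shift the potentials so that few of them are positive, and then cut $\mathbf C$ into blocks that each contain at most one positive row and one positive column. The next lemma handles one block.

**Lemma 1** *Let $E\subseteq I\times J$, and suppose that either $C_{ij}\in[1,\tfrac32]$ on $E$ or $C_{ij}=0$ on $E$. There are at most $5(|I|+|J|)$ non-negative functions on $E$ whose conic hull contains the slack of every $(\mathbf u,\mathbf v)\in\mathbb R^I\times\mathbb R^J$ that is feasible on $E$ and has at most one positive entry in each of $\mathbf u$ and $\mathbf v$.*

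*Proof* For $a\in I$ and $b\in J$, define the following functions of $(i,j)\in E$:

$$\rho_a=\mathbb 1[i=a],\quad\theta_a=\mathbb 1[i\ne a,\ j\in N(a)],\quad\rho^b=\mathbb 1[j=b],\quad\theta^b=\mathbb 1[j\ne b,\ i\in N(b)].$$

Suppose first that $C_{ij}\in[1,\tfrac32]$ on $E$. For each $a\in I$, we take the five non-negative functions

$$\rho_a,\qquad(C_{ij}-1)\rho_a,\qquad\theta_a,\qquad(C_{ij}-C_{aj}+\tfrac12)\theta_a,\qquad(\tfrac32-C_{aj})\theta_a,$$

and for each $b\in J$ we take their five mirror images. The conic hull then contains every non-negative function of $i$ alone or of $j$ alone.

Given $(\mathbf u,\mathbf v)$, let $u_a$ and $v_b$ be the largest entries of $\mathbf u$ and $\mathbf v$, so that all other entries are non-positive. Up to exchanging rows and columns, one of three cases applies.

*Case 1: $u_a,v_b\le\frac12$.* Here $s_{ij}=(C_{ij}-1)+(\frac12-u_i)+(\frac12-v_j)$.

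*Case 2: $u_a\ge\frac12$ and $v_b\le1$.* Set $\xi_a=0$ and $\xi_i=-u_i$ for $i\ne a$. Set $\zeta_j=s_{aj}$ for $j\in N(a)$ and $\zeta_j=1-v_j$ otherwise. These numbers are non-negative, and

$$s_{ij}=\xi_i+\zeta_j+(C_{ij}-1)\,\mathbb 1[j\notin N(a)]+\big[(C_{ij}-C_{aj}+\tfrac12)+(u_a-\tfrac12)\big]\theta_a.$$

*Case 3: $u_a,v_b\ge1$.* Feasibility implies that $(a,b)\notin E$. Set $\xi_a=0$, $\xi_i=s_{ib}$ for $i\in N(b)$ and $\xi_i=\frac12-u_i$ otherwise. Set $\zeta_b=0$, $\zeta_j=s_{aj}$ for $j\in N(a)$ and $\zeta_j=-v_j$ otherwise. These numbers are non-negative, and

$$\begin{aligned}s_{ij}={}&\xi_i+\zeta_j+\big[(C_{ij}-1)+\tfrac12\big]\mathbb 1[j\notin N(a)\cup\{b\}]\\&+\big[(C_{ij}-C_{aj}+\tfrac12)+(u_a-1)\big]\theta_a+\big[(\tfrac32-C_{ib})+(v_b-1)\big]\theta^b.\end{aligned}$$

Indeed, for $i=a$ only $\zeta_j=s_{aj}$ survives, and for $j=b$ only $\xi_i=s_{ib}$ survives. For all other pairs in $E$, the term $\xi_i$ and the last term add up to $\frac12-u_i$, while the remaining terms add up to $C_{ij}-\frac12-v_j$.

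Now suppose that $C_{ij}=0$ on $E$. We take only the functions $\rho_a,\theta_a,\rho^b,\theta^b$. With $a$ and $b$ as before, write

$$s_{ij}=\int_{\mathbb R}\chi_\lambda\,d\lambda,\qquad\chi_\lambda=\mathbb 1[u_i\le\lambda<-v_j].$$

Let $\lambda\ge0$. If $u_a\le\lambda$, then $\chi_\lambda$ depends on $j$ alone. If $u_a>\lambda$, then $-v_j>\lambda$ on $N(a)$, and hence

$$\chi_\lambda=\theta_a+\mathbb 1[j\notin N(a),\ \lambda<-v_j].$$

For $\lambda<0$, in the same way, $\chi_\lambda$ either depends on $i$ alone or equals $\theta^b+\mathbb 1[i\notin N(b),\ u_i\le\lambda]$. Every $\chi_\lambda$ thus lies in the conic hull, and so does $s$. $\square$

The blocks are supplied by two-level hashing, in the manner of [7, 11].

**Lemma 2** *Let $K\in[n]$ and $q=\lceil\ln n\rceil^3$. There are $4K$ families $\mathcal F_k$ of subsets of $[n]$ with the following properties.*

1. *Each family has at most $Kq^2$ members, and each $i\in[n]$ lies in at most $q$ of them.*
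2. *For every $A\subseteq[n]$ with $|A|\le2K$, some family contains a partition of $[n]$ whose parts each contain at most one element of $A$.*

*Proof* Let $t=\lceil\ln n\rceil$, and choose $h_1,\dots,h_{4K}:[n]\to[K]$ independently and uniformly at random. For fixed $A$ and $k$, some fiber of $h_k$ contains $t$ or more elements of $A$ with probability at most

$$K\binom{2K}{t}K^{-t}\le K\,2^t/t!\le1/n.$$

There are at most $n^{3K}$ sets $A$. With probability at least $1-n^{-K}$, every $A$ therefore has an index $k$ for which all fibers of $h_k$ contain fewer than $t$ of its elements. Fix such functions, and let $\mathcal F_k$ consist of the intersections of a fiber of $h_k$ with a residue class modulo some $m\in[q]$. The first property is immediate.

For the second, consider fewer than $t$ distinct elements of $[n]$. The product of their pairwise distances is at most $n^{t^2/2}<2^q$. Since $\operatorname{lcm}(1,\dots,q)\ge2^q$ for $q\ge7$ [10], some $m\in[q]$ divides none of these distances. Splitting each fiber by its own such modulus gives the partition. $\square$

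We can now state the main result of this section.

**Theorem 1** *Let $K\in[n]$, $\tau\in\mathbb R$ and $\eta>0$, and suppose that every $K\times K$ submatrix of $\mathbf C$ has an entry that is at most $\tau$. Let $\nu$ be the number of entries that are smaller than $\tau+\eta$ and different from $\tau$, and let $\Lambda=\max\{2,(\max_{ij}C_{ij}-\tau)/\eta\}$. Then $\mathbf C$ has an aggregation of size*

$$\nu+\mathcal O\big(nK^2\log^9n\,\log\Lambda\big),$$

*where the implied constant is absolute.*

*Proof* Subtracting $\tau$ from all entries of $\mathbf C$ and of $\mathbf v$ leaves the slack unchanged, so we may assume that $\tau=0$. For each of the $\nu$ entries in the statement, we include the corresponding unit matrix. The other entries fall into the class $\{C_{ij}=0\}$ and into $\mathcal O(\log\Lambda)$ classes of the form

$$\{\eta(3/2)^{m}\le C_{ij}<\eta(3/2)^{m+1}\},\qquad m=0,1,\dots$$

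For each class, each $k\in[4K]$ and all $I,J\in\mathcal F_k$, we apply Lemma 1, after scaling, to the pairs of the class that lie in $I\times J$. We extend the resulting functions by zero. Their number per class is at most

$$\sum_k\sum_{I,J\in\mathcal F_k}5(|I|+|J|)\le4K\cdot10\cdot Kq^2\cdot nq=\mathcal O(nK^2\log^9n).$$

To see that these matrices form an aggregation, fix feasible potentials. Let $\alpha$ and $\beta$ be the $K$-th largest entries of $\mathbf u$ and $\mathbf v$. The $K$ rows and $K$ columns of largest potential meet in some entry $C_{ij}\le0$, so

$$\alpha+\beta\le u_i+v_j\le C_{ij}\le0.$$

Replacing $(\mathbf u,\mathbf v)$ with $(\mathbf u-\alpha\mathbf 1,\mathbf v+\alpha\mathbf 1)$ preserves the slack and leaves fewer than $K$ positive entries in each vector.

Apply Lemma 2 to $A=\{i:u_i>0\}\cup\{j:v_j>0\}$, and use the resulting partition for both rows and columns. Each block then has at most one positive row potential and one positive column potential. Lemma 1 represents the slack on every class within every block, and the unit matrices represent it on the remaining entries. $\square$

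The hypothesis of Theorem 1 holds in several standard random models.

**Corollary 1** *The following bounds hold with high probability.*

1. ***Continuous costs:** $\operatorname{xc}(\mathbf C)=\mathcal O(n^{5/3}\log^4n)$ if the entries are independent with a fixed bounded density of finite mean. This includes all log-concave densities.*
2. ***Discrete costs:** $\operatorname{xc}(\mathbf C)=\mathcal O(n\log^{11}n)$ if the entries are independent with a fixed distribution of finite support.*
3. ***Perturbed costs:** $\operatorname{xc}(\mathbf C)\le n^{5/3}e^{\mathcal O(\sqrt{\log n})}$ if $\mathbf C$ arises from an arbitrary matrix with entries in $[-1,1]$ by adding independent centered Gaussian noise of fixed standard deviation $\sigma>0$.*

*Proof* Suppose that each entry is at most $\tau$ with probability at least $p=6\ln n/K$. The hypothesis of Theorem 1 then fails with probability at most

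$$n^{2K}e^{-pK^2}\le n^{-4K}. \tag{4}$$

By Proposition 1, it remains to choose $K$, $\tau$ and $\eta$.

For the first statement, take $K=\lceil n^{1/3}/\ln^3n\rceil$, and let $\tau$ and $\tau+\eta$ be quantiles of levels $p$ and $2p$. Then $\nu=\mathcal O(pn^2)$ with high probability. The bounded density gives $\eta\ge1/n$. By Markov's inequality, all entries lie in $[-n^3,n^3]$ with high probability, so $\log\Lambda=\mathcal O(\log n)$. Both terms in Theorem 1 are therefore $\mathcal O(n^{5/3}\log^4n)$.

For the second statement, let $\tau$ be the smallest point of the support, and let $\eta$ be its distance to the next point (or $1$ if there is none). We can take $K=\mathcal O(\log n)$, and we have $\nu=0$ and $\Lambda=\mathcal O(1)$.

For the third statement, let $\Phi$ be the standard normal distribution function. Take $K=\lceil n^{1/3}\rceil$, $\gamma=\Phi^{-1}(p)$, $\tau=1+\sigma\gamma$ and $\eta=1$. Each entry is at most $\tau$ with probability at least $p$. It is below $\tau+1$ with probability at most

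$$\Phi(\gamma+3/\sigma)\le p\,e^{3(|\gamma|+1)/\sigma},$$

because $\ln\Phi$ is concave with derivative at most $|\gamma|+1$ at $\gamma<0$. Since $|\gamma|=\mathcal O(\sqrt{\log n})$, Markov's inequality gives $\nu\le n^{5/3}e^{\mathcal O(\sqrt{\log n})}$ with high probability. Moreover, $\Lambda=\mathcal O(\sqrt{\log n})$ with high probability. $\square$

The second statement is optimal up to the logarithmic factor. We show next that no such bound holds for log-concave densities.

## 3 A Lower Bound for Log-Concave Costs

The liftings in [14] lead to nonlinear conic constraints, so we admit these as well.

**Definition 2** A *conic formulation* of size $r$ represents $\mathcal E_{\mathbf C}$ as an affine image of a set

$$\{\mathbf w\in\mathcal L:\ \mathcal A_k(\mathbf w)\in\mathcal K_k\ \ \forall k\in[r]\},$$

where $\mathcal L$ is an affine space, each $\mathcal A_k$ is affine, and each $\mathcal K_k\subseteq\mathbb R^3$ is a pointed convex cone.

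This covers linear inequalities, exponential and power cones, and second-order cones after their usual decomposition into three-dimensional ones. Every such formulation yields a small family of sets that certifies which pairs are not tight.

**Proposition 2** *If $\mathcal E_{\mathbf C}$ has a conic formulation of size $r$, then there is a family $\mathcal R$ of $\mathcal O(r\log^2n)$ subsets of $[n]^2$ with the following property:*

(S) *For all feasible potentials and every pair $e$ that is not tight, some member of $\mathcal R$ contains $e$ and no tight pair.*

*Proof* For each pair $e=(i,j)$, the set $\mathcal E_{\mathbf C}$ contains the point formed by the $i$-th and $j$-th unit vectors and $z=C_{ij}$. Fix a feasible preimage $\mathbf w_e$ of this point. The vectors $\mathcal A_k(\mathbf w_e)$, $e\in[n]^2$, generate a pointed polyhedral cone $\mathcal K'_k\subseteq\mathcal K_k$ with at most $n^2$ extreme rays. Label these rays with distinct binary strings of length $\lceil2\log_2n\rceil$.

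For each $k$ and each way of prescribing at most two bits, put into $\mathcal R$ the set of all $e$ such that the smallest face of $\mathcal K'_k$ containing $\mathcal A_k(\mathbf w_e)$ has an extreme ray with these bits. Also include $[n]^2$, which verifies (S) when no pair is tight.

Now fix feasible potentials with a nonempty set $T$ of tight pairs, and let $e\notin T$. The affine function $z-\mathbf u^\top\mathbf x-\mathbf v^\top\mathbf y$ is non-negative on the formulation. It is positive at $\mathbf w_e$ and vanishes at the average $\bar{\mathbf w}$ of the points $\mathbf w_f$, $f\in T$.

Let $\mathcal G_k$ be the smallest face of $\mathcal K'_k$ containing $\mathcal A_k(\bar{\mathbf w})$. It contains $\mathcal A_k(\mathbf w_f)$ for all $f\in T$. If $\mathcal A_k(\mathbf w_e)\in\mathcal G_k$ for all $k$, then $\bar{\mathbf w}+\epsilon(\bar{\mathbf w}-\mathbf w_e)$ is feasible for small $\epsilon>0$. The affine function is negative there, which is impossible.

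Hence $\mathcal A_k(\mathbf w_e)\notin\mathcal G_k$ for some $k$. The proper face $\mathcal G_k$ has at most two extreme rays, and the smallest face containing $\mathcal A_k(\mathbf w_e)$ has an extreme ray outside $\mathcal G_k$. Two bits distinguish this ray from those of $\mathcal G_k$, and the corresponding member of $\mathcal R$ verifies (S). $\square$

**Theorem 2** *Let the entries of $\mathbf C$ be independent with a fixed log-concave density. With high probability, every conic formulation of $\mathcal E_{\mathbf C}$ has size $\Omega(n^{3/2}/\log^{82}n)$. In particular, this bound holds for $\operatorname{xc}(\mathbf C)$.*

*Proof* Set $p=n^{-1/2}$, $D=\lceil\ln^2n\rceil$ and $L=D^4$. By Proposition 2, it suffices to show that with high probability no family $\mathcal R$ with

$$m=|\mathcal R|\le n^{3/2}/(5L^{10})$$

has property (S). We will find a pair $e$ and feasible potentials such that $e$ is not tight, while every member of $\mathcal R$ that contains $e$ also contains a tight pair.

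*Step 1: The graph of cheap pairs.* The distribution function $F$ of the entries is continuous and log-concave [3]. An increasing affine transformation of the entries does not affect (S), so we may assume that $F(0)=p$ and $F(1)=2p$. Log-concavity then gives $F(6)\le64p$.

Let $G$ be the graph of all pairs with $C_{ij}\le6$. We color an edge of $G$ *low* if $C_{ij}<0$, *medium* if $0\le C_{ij}\le1$, and *high* otherwise. With high probability, the following statements hold.

(a) There are at least $n^{3/2}/2$ medium edges.

(b) Any two vertices have at most $D$ common neighbors in $G$.

(c) The subgraph of $G$ induced by any set of at most $\sqrt n$ rows and all columns has an orientation with out-degrees at most $D$.

(d) The entries of $\mathbf C$ are linearly independent over $\mathbb Q$.

Statements (a) and (b) follow from binomial tail bounds, and (d) holds almost surely. For (c), consider $k$ vertices of which at most $\sqrt n$ are rows. They span at most $64k$ edges in expectation, and hence more than $Dk/2$ edges with probability at most $e^{-Dk/2}$. There are at most $(2n)^k$ such sets, so with high probability each of them contains a vertex with at most $D$ neighbors in the set. Repeatedly removing such a vertex gives the orientation.

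Fix $\mathbf C$ satisfying (a)–(d), and delete all pairs other than medium edges from the members of $\mathcal R$.

*Step 2: Decomposing the members of $\mathcal R$.* Call an edge of $R\in\mathcal R$ *light* in $R$ if both of its endpoints have degree at most $L$ in $R$. By König's edge-coloring theorem, the light edges of $R$ split into at most $L$ matchings.

We say that a vertex *sees* an edge if it is adjacent in $G$ to one of the endpoints. It sees the edge in the color of that adjacency. A *core* of a matching $Q$ is a vertex that sees all edges of $Q$ in the same color. By (b), a matching with more than $D$ edges has at most one row core and one column core.

Let $M$ be one of our matchings, and suppose that $|M|>L^5$. Start with $Q=M$. While some non-core vertex sees more than $|Q|/L$ edges of $Q$, replace $Q$ with the edges that this vertex sees in its most frequent color. Each replacement adds a core and shrinks $Q$ by a factor of at most $3L$. A third replacement would give three cores and more than $D$ edges, so there are at most two. We obtain a *class* $Q\subseteq M$ such that

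$$|Q|\ge|M|/(9L^2),\qquad\text{each non-core vertex sees at most }|Q|/L\text{ edges of }Q. \tag{5}$$

If $Q$ has both a row core $c$ and a column core $c'$, order its edges by increasing value of

$$\operatorname{score}(a,b)=C_{ab}-C_{ac'}-C_{cb}.$$

Otherwise, order them arbitrarily. Let $Q^-$ consist of the first $\lfloor|Q|/2\rfloor$ edges and $Q^+$ of the others.

Remove $Q^+$ from $M$ and repeat until $|M|\le L^5$. Each round removes at least a fraction $1/(18L^2)$ of $M$, so there are at most $L^3$ rounds. Altogether, we obtain at most $mL^4$ classes, and at most $mL^6$ edges are left over at the end of these processes.

*Step 3: Choosing $e$.* Call a class *small* if it has at most $\sqrt nL^3$ edges. We discard

- the edges that are left over for some matching (at most $mL^6$);
- the edges of a class that have one of its cores as an endpoint (at most $2mL^4$);
- the edges that lie in $Q^+$ for more than $\sqrt n/L^3$ small classes $Q$ (at most $mL^{10}$).

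By (a), some medium edge $e=(i,j)$ remains. Call a class *relevant* if $e\in Q^+$. The cores of a relevant class see $e$, so they lie in $N(i)\cup N(j)$, and they differ from $i$ and $j$.

We now thin out the relevant classes. Give each row an independent uniform label in $[0,1]$. Let $Q^*$ consist of the edges of $Q^-$ whose row has a label of at most $L^2/|Q^-|$. This threshold is at most one, since $|Q^-|\ge|Q|/3\ge L^3/27$. By (5) and Chernoff's bound, with high probability all relevant classes satisfy

$$L^2/2\le|Q^*|\le2L^2,\qquad\text{each non-core vertex sees at most }6L\text{ edges of }Q^*. \tag{6}$$

The sets $Q^*$ of the small relevant classes then use at most $2\sqrt n/L$ rows. Those of the other classes use only rows with labels of at most $3/(L\sqrt n)$, of which there are at most $\sqrt n/2$ with high probability. We fix labels for which (6) holds and the sets $Q^*$ use at most $\sqrt n$ rows in total.

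Let $U$ consist of these rows and all columns, with $N(i)\cup N(j)$ removed. Orient $G[U]$ as in (c). Let $V$ consist of the vertices other than $i$ and $j$ that are joined to $i$ or $j$ by a medium edge. By (b), each vertex of $U\cup V$ has at most $D$ neighbors in $V$.

*Step 4: Constructing the potentials.* We write $C(w,w')$ for the cost between a row and a column in either order, and $\varphi(w)$ for the potential of a vertex $w$.

In a relevant class with two cores, the entry $C_{ij}$ occurs in the score of $e$ and in no other score. By (d), all edges of $Q^-$ thus have strictly smaller scores than $e$. Choose $\delta\in(0,C_{ij})$ smaller than all of these differences, and set

$$\varphi(i)=\varphi(j)=\mu:=(C_{ij}-\delta)/2\in(0,\tfrac12).$$

Then $e$ has slack $\delta>0$.

*Select* each vertex of $U\cup V$ independently with probability $1/D$. Let $B$ be the set of selected vertices of $V$ that have no selected neighbor in $V$. For a column $z\in B$, set $\varphi(z)=C(i,z)-\mu$, and for a row $z\in B$, set $\varphi(z)=C(z,j)-\mu$. The edges joining $B$ to $i$ and $j$ are then tight, and $\varphi(z)\in[-\frac12,1]$ on $B$.

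For $w\in U$, define

$$\kappa(w)=\min\Big\{3,\ \min_{z\in B\cap N(w)}\big[C(w,z)-\varphi(z)\big]\Big\}.$$

We *keep* a medium edge $(a,b)$ of $G[U]$ if $a$ and $b$ are selected, no out-neighbor of $a$ or $b$ outside $\{a,b\}$ is selected, and $C_{ab}\le\kappa(a)+\kappa(b)$.

Consider an arc $w\to w'$ of $G[U]$ such that both $w$ and $w'$ lie on kept edges. Since $w'$ is selected, every kept edge at $w$ contains $w'$. The arc is therefore a kept edge, and it is the only one at $w$. Hence the kept edges form an induced forest of stars in $G$, with all arcs pointing to the centers.

Give each center $w'$ the potential $\kappa(w')$, and give each of its leaves $w$ the potential $C(w,w')-\kappa(w')$. All kept edges are now tight, and $\varphi\le\kappa$ at their endpoints.

We verify feasibility among the vertices treated so far.

- All their potentials are at most $3$, which settles the pairs outside $G$.
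- The edges of $G$ at $i$ or $j$ are $e$ and the tight edges to $B$, because $U$ avoids $N(i)\cup N(j)$.
- No edge of $G$ joins two vertices of $B$.
- The edges of $G$ between $B$ and the forest are settled by $\varphi\le\kappa$.
- The edges of $G$ within the forest are tight.

Giving all other vertices a sufficiently negative potential, we obtain feasible potentials for every outcome of the selection.

*Step 5: Every member containing $e$ contains a tight edge.* Fix $R\in\mathcal R$ with $e\in R$.

Suppose first that $e$ is not light in $R$. Then $R$ has at least $L$ edges from $\{i,j\}$ to distinct vertices of $V$. Each such vertex lies in $B$ with probability at least

$$D^{-1}(1-1/D)^D\ge1/(4D).$$

This event depends on the selection of at most $D+1$ vertices, and each vertex affects at most $D+1$ of these events. We can thus choose $L/(D+1)^2$ independent events among them. With probability $1-e^{-\Omega(D)}$, one of them occurs, and $R$ contains a tight edge.

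Suppose now that $e$ is light in $R$. As $e$ was not left over, there is a relevant class $Q\subseteq R$. An edge of $Q^*$ has an endpoint outside $U$ only if $i$ or $j$ sees it. By (6), at least $L^2/3$ edges of $Q^*$ therefore lie in $G[U]$.

For such an edge $f=(a,b)$, let $\Gamma_f$ consist of the out-neighbors of $a$ and $b$ outside $\{a,b\}$, together with the neighbors of $a$ and $b$ in $V$ that are not cores of $Q$. Then $|\Gamma_f|\le4D$. Let $\Omega_f$ be the event that $a$ and $b$ are selected and no vertex of $\Gamma_f$ is selected. It has probability at least $1/(256D^2)$.

We claim that $f$ is kept whenever $\Omega_f$ occurs. In that event, the only possible neighbors of $a$ and $b$ in $B$ are the cores of $Q$. A core in $B$ sees $e$ in the medium color, and so it sees $f$ in the medium color. It follows that $\kappa(a)$ and $\kappa(b)$ each either equal $3$ or are determined by a core and lie in $[-1,\frac32]$.

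If at most one core lies in $B$, then $\kappa(a)+\kappa(b)\ge2\ge C_{ab}$. If both cores $c$ and $c'$ lie in $B$, then

$$\begin{aligned}\kappa(a)+\kappa(b)-C_{ab}&=(C_{ac'}-C_{ic'}+\mu)+(C_{cb}-C_{cj}+\mu)-C_{ab}\\&=\operatorname{score}(e)-\operatorname{score}(f)-\delta>0.\end{aligned}$$

This proves the claim.

The cores of $Q$ lie outside $U$, so every vertex of $\{a,b\}\cup\Gamma_f$ is a non-core vertex that sees $f$. By (6), each vertex belongs to at most $6L$ of these sets. A greedy choice yields at least

$$\frac{L^2/3}{6L(4D+2)}\ge\frac{L}{100D}$$

pairwise disjoint sets, whose events $\Omega_f$ are independent. With probability $1-e^{-\Omega(L/D^3)}=1-e^{-\Omega(D)}$, one of them occurs, and $R$ again contains a tight edge.

Since $m\,e^{-\Omega(D)}\to0$, some outcome of the selection works for all members containing $e$ at once. Thus (S) fails. $\square$

Exactness is essential in Theorem 2. If the entries are uniform on $[0,1]$, then rounding them down to multiples of $\epsilon\in[n^{-1/2},\frac12]$ changes $W_{\mathbf C}$ by at most $\epsilon$. By (4) and Theorem 1 with $\tau=0$, $\eta=\epsilon$ and $K=\lceil6\ln n/\epsilon\rceil$, the rounded matrix has an aggregation of size $\mathcal O(n\epsilon^{-2}\log^{12}n)$ with high probability.

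## A Theoretical Extensions

### A.1 Standard Quadratic Optimization

For an indefinite objective $\mathbf x^\top\mathbf Q\mathbf x$ over one simplex, [14, Appendix A.4] removes the matrix variable by splitting $\mathbf Q$ into a convex and a concave part. This changes the relaxation. Theorem 1 shrinks the standard RLT relaxation without changing it.

**Corollary 2** *Let $\mathbf Q$ be symmetric, with independent entries on and above the diagonal. With high probability, the hypograph over $\Delta_n$ of*

$$\mathbf x\mapsto\max\{\langle\mathbf Q,\mathbf X\rangle:\ \mathbf X=\mathbf X^\top\ge\mathbf 0,\ \mathbf X\mathbf 1=\mathbf x\}$$

*has a linear formulation of size $\mathcal O(n^{5/3}\log^4n)$ if these entries have a fixed bounded density of finite mean, and of size $\mathcal O(n\log^{11}n)$ if they have a fixed distribution of finite support.*

*Proof* Replacing $\mathbf Z$ with $(\mathbf Z+\mathbf Z^\top)/2$ shows that the function equals $-W_{-\mathbf Q}(\mathbf x,\mathbf x)$. Every $K\times K$ submatrix of $\mathbf Q$ contains at least $K^2/2$ independent entries, so (4) becomes $n^{2K}e^{-pK^2/2}\le n^{-K}$. The rest of the proof of Corollary 1 is unchanged. $\square$

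### A.2 Stable Set Polytopes of Bipartite Graphs

**Corollary 3** *Suppose that a bipartite graph with $n$ vertices on each side has an edge between any two sets of $K$ vertices on opposite sides, where $K\in[n]$. Then its stable set polytope has extension complexity $\mathcal O(nK^2\log^9n)$. If each edge is present independently with a fixed positive probability, then the extension complexity is $\mathcal O(n\log^{11}n)$ with high probability.*

*Proof* Let $C_{ij}=0$ on the edges and $C_{ij}=1$ elsewhere. Theorem 1 with $\tau=0$ and $\eta=1$ gives an aggregation of size $r=\mathcal O(nK^2\log^9n)$.

The polytope is described by $\mathbf 0\le\mathbf a,\mathbf b\le\mathbf 1$ and the edge inequalities $a_i+b_j\le1$. For each of its vertices, the potentials $(\mathbf a,\mathbf b-\mathbf 1)$ are feasible and have slack $1-a_i-b_j$ on the edges. The slack matrix of the polytope therefore has non-negative rank at most $r+4n$, and this rank equals the extension complexity [16]. The last statement follows from (4) with $K=\mathcal O(\log n)$. $\square$
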